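\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\centerline{\LARGE Soft modes and applied stress in finite dimension}
\centerline{\LARGE in a random matrix model on regular graphs}

\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\textbf{Abstract}}
\vskip .4cm

In Parisi's random block matrix model of jammed soft spheres, applied stress is known to translate the spectral distribution when the dimension $d$ tends to infinity. We determine its effect in every fixed dimension $d\ge2$, on random regular graphs of degree $Z\ge3$ in the thermodynamic limit, to leading order for small frequency $\omega$ and small stress. For $Z>2d$ the unstressed integrated density of states is asymptotic to a constant times $\omega^{Z-d+1}$, and stress translates the spectral distribution by the same amount as in infinite dimension. For $Z=2d$ it is asymptotic to a constant times $\omega$, and the translation is strictly smaller. For $Z<2d$ the zero modes are not simply translated: they spread into a peak whose width is proportional to the stress.

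\vskip .3cm
Physics Subject Headings:

Physical systems: Granular materials, Disordered systems, Random graphs

Techniques: Cavity methods, Random matrix theory

\section{Introduction}

The soft modes of a packing of repulsive spheres depend mainly on the number $Z$ of contacts per sphere and on the stress carried by the contacts. At the isostatic point $Z=2d$ the density of states (DOS) is observed to be flat down to zero frequency \cite{ohern,wya}. Compression softens the modes and stretching stiffens them \cite{alex,degiuli}.

In \cite{pari} the contact network is replaced by a random regular graph, and the contact directions by independent random unit vectors. For $d\to\infty$ at fixed $t=Z/d$ the unstressed Hessian follows a Marchenko-Pastur law. Proofs for regular or Erd\H{o}s-R\'enyi graphs are given in \cite{pc,dkl,pern2}.

In \cite{pern} a stress $c/d$ is put on each contact, and it is shown that in the same limit the law is translated by $ct$. This gives a stability region under compression for $t>2$, an inverse square root singularity at $t=2$, and a displaced delta function for $t<2$. Finite dimensions are studied there by simulations, which show some unstable modes inside the stability region and a broadening of the delta function.

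In \cite{benet} the unstressed model is solved numerically in $d=3$. Above the isostatic point the DOS is found to vanish as a power of the frequency. At the isostatic point the data show a plateau, together with a rise at the lowest frequencies which is compatible with a logarithmic divergence.

In this paper we remove the limit $d\to\infty$ from the translation law of \cite{pern} at the bottom of the spectrum. We treat random regular graphs with any fixed $d\ge2$ and $Z\ge3$, in the thermodynamic limit, and obtain the leading behaviour of the integrated DOS when the eigenvalue and the stress are both small. To this order the translation law holds unchanged for $Z>2d$, holds with a smaller coefficient for $Z=2d$, and fails for $Z<2d$.

As far as we know, the results for $Z\ge 2d$ have not been proven before even without stress. In integrated form they give the law $D(\omega)\propto\omega^{Z-d}$ for $Z>2d$, which is $\omega^4$ for $d=3$, $Z=7$. For $Z=2d$ they give a plateau of finite positive height, which excludes the logarithmic divergence on regular graphs.

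Several ingredients come from earlier work. The cavity equations are those of \cite{pari,benet}, and in \cite{benet} the tail of the local resolvent is related heuristically to small eigenvalues of Wishart matrices. Lemma 2 adapts the argument used in \cite{bls} for the rank of diluted graphs. The rigidity rank of sparse random graphs is studied by local limits in \cite{peled}, and we claim no novelty for the number of zero modes. The splitting of paths in Lemma 5 is that of Haagerup's inequality \cite{haag}. Uniqueness in Lemma 7 follows from monotonicity and a conservation law, as for the cavity equations in \cite{salez}.

Section 2 contains the model, the theorem and the estimates common to all cases. The hyperstatic, isostatic and hypostatic cases are proven in subsections 2.2, 2.3 and 2.4.

\section{The random block matrix model in finite dimension}

Take a random $Z$-regular graph on $N$ vertices. To each edge $e=\{i,j\}$ attach an independent vector $n_e$, uniform on the unit sphere $S^{d-1}$, and put $x_e=(\delta_i-\delta_j)\otimes n_e$. Let $A$ be the adjacency matrix tensored with $I_d$. The Hessian of \cite{pern} is
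\begin{equation}
L_c=\Big(1-\frac cd\Big)L_0+\frac cd\,\Delta,\qquad L_0=\sum_e x_ex_e^T,\qquad \Delta=Z-A.
\label{model}
\end{equation}
Compression corresponds to $c=-R^2$ and stretching to $c=R^2$. An eigenvalue $\lambda\ge0$ has frequency $\omega=\sqrt\lambda$.

These matrices are uniformly bounded, and the graph converges locally to the $Z$-regular tree. By convergence of the moments, for $N\to\infty$ the mean spectral distribution tends to the measure $\nu_c$ defined by
\[
\int\varphi\,d\nu_c=\frac1d\,\tau(\varphi(L_c)),\qquad \tau(B)=\E\tr B_{oo}.
\]
From now on all operators act on the tree; $o$ is one of its vertices and $\tr$ is the $d$-dimensional trace. We write $\Phi_c(\lambda)=\nu_c((-\infty,\lambda])$ and $t=Z/d$.

On the tree $\|A\|=2\sqrt{Z-1}$ \cite{kesten}, so that
\begin{equation}
\Big\|L_c-\Big(1-\frac cd\Big)L_0-ct\Big\|=\frac{2|c|\sqrt{Z-1}}d .
\label{sand}
\end{equation}
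For $d\to\infty$ at fixed $t$ and $c$ this recovers the translation found in \cite{pern}. For fixed $d$ the right hand side has the same order as the translation itself, and we prove the following.

\begin{theorem}
Fix integers $d\ge2$ and $Z\ge3$, and let $\epsilon=|\lambda|+|c|\to0$.

(i) If $Z>2d$, then
\begin{equation}
\Phi_c(\lambda)=K\,(\lambda-ct)_+^{\theta}+o(\epsilon^{\theta}),\qquad \theta=\frac{Z-d+1}2,
\label{hyper}
\end{equation}
where $K\in(0,\infty)$ is given in Eq.~(\ref{K}).

(ii) If $Z=2d$, then
\begin{equation}
\Phi_c(\lambda)=D_0\,(\lambda-ct_*)_+^{1/2}+o(\epsilon^{1/2}),
\label{iso}
\end{equation}
where $D_0\in(0,\infty)$ and $t_*$ are given in Eq.~(\ref{const}), and
\[
0<2-\frac{2\sqrt{2d-1}}d\le t_*<t=2 .
\]

(iii) If $Z<2d$, then $\nu_0(\{0\})=1-t/2$. For $c\to0$, $c\neq0$, the image of $\nu_c$ under $\lambda\mapsto\lambda/c$ converges vaguely to $(1-t/2)\mu$. Here $\mu$ is a probability measure on $|x-t|\le2\sqrt{Z-1}/d$; it has mean smaller than $t$ and is not a point mass.
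\end{theorem}

In particular, the fraction $f(R)$ of unstable modes under a compression $R\to0$ satisfies
\begin{equation}
f(R)\sim
\begin{cases}
K\,t^{\theta}R^{Z-d+1}, & Z>2d,\\
D_0\sqrt{t_*}\;R, & Z=2d,\\
1-t/2, & Z<2d.
\end{cases}
\label{frac}
\end{equation}
In the last case we have used $\nu_0(\{0\})\le f(R)\le\Phi_0(CR^2)$, which follows from Eq.~(\ref{sand}).

Constants $C$ may depend on $d$ and $Z$. We use that $\tau$ is a finite faithful normal trace on the algebra of bounded random operators which are covariant under the automorphisms of the tree \cite{al}. Put $\|B\|_p=\tau(|B|^p)^{1/p}$ and, for self-adjoint $B$, $\cN(x;B)=\tau(1_{(x,\infty)}(B))$. The triangle and H\"older inequalities and the min-max principle hold as for matrices \cite{fk}. In particular
\[
\cN(x+y;B+B')\le\cN(x;B)+\cN(y;B'),
\]
and $\cN(0;B)$ is unchanged by an invertible congruence.

\subsection{Cavity fields}

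Let $\eta>0$ and $G=(L_0+\eta)^{-1}$. Removing an edge with direction $n$ leaves two independent rooted branches. For one of them let $\cG$ be the root block of its resolvent, and set
\[
h=\ip n{\cG n},\qquad w=\frac1{1+h}.
\]
Primes refer to the other branch. By rotation invariance $h$, $h'$ and $n$ are independent. The Schur complement formula gives
\begin{equation}
\cG=\Big(\eta+\sum_{k=1}^{Z-1}w_kn_kn_k^T\Big)^{-1},\qquad
G_{oo}=\Big(\eta+\sum_{k=1}^{Z}w_kn_kn_k^T\Big)^{-1},
\label{cav}
\end{equation}
where in each formula the $n_k$ and the copies $w_k$ of $w$ are all independent.

For the $Z$ edges at $o$ define $P_{kl}=\sqrt{w_kw_l}\,\ip{n_k}{G_{oo}n_l}$. Then $0\le P\le1$ as a matrix, and
\begin{equation}
\sum_kP_{kk}=d-\eta\tr G_{oo},\qquad P_{kk}=\frac{h'_k}{1+h_k+h'_k},
\label{P}
\end{equation}
where $h_k'$ belongs to the branch containing $o$ when the edge $k$ is removed. Averaging, we get the sum rule
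\begin{equation}
\eta\,\E\tr G_{oo}=d-\frac Z2+\frac Z2\,\E\frac1{1+h+h'} .
\label{sum}
\end{equation}

\begin{lemma}
Let $m\ge d$, let $w_1,\dots,w_m>0$ be fixed and let the $n_k$ be independent and uniform. Then
\[
\Pr\Big(\lambda_{\min}\Big(\sum_{k=1}^mw_kn_kn_k^T\Big)\le\lambda\Big)
\le C_{m,d}\sum_{|S|=m-d+1}\ \prod_{k\in S}\min\big(1,\sqrt{\lambda/w_k}\big).
\]
\end{lemma}

\begin{proof}
Put $\delta_k=\sqrt{\lambda/w_k}$. The polytope $\{v:|\ip{n_k}v|\le\delta_k\text{ for all }k\}$ is almost surely bounded. On the event considered it contains a unit vector, hence a vertex $v$ with $|v|\ge1$. For some set $J$ of $d$ indices and some signs, $v=\sum_{k\in J}\pm\delta_kn_k^*$, where $(n_k^*)$ is the basis dual to $(n_k)_{k\in J}$.

Fix $J$ and the signs. If $|v|\ge1$, then some $n_k$ with $k\in J$ is within distance $d\delta_k$ of the span of the other $d-1$. This has probability at most $C\min(1,\delta_k)$. Given $(n_k)_{k\in J}$ with $|v|\ge1$, the conditions $|\ip{n_l}v|\le\delta_l$, $l\notin J$, are independent and have probabilities at most $C\min(1,\delta_l)$. Sum over $J$, $k$ and the signs.
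\end{proof}

The next lemma prevents the cavity fields from splitting between widely separated scales.

\begin{lemma}
Along a sequence $\eta\to0$ let $a=a(\eta)\ge1$ satisfy $\eta a\to0$. Suppose that $(1+h)/a$ converges in law on $[0,\infty]$, and let $q$ be the limiting mass at $\infty$. Then $q=0$ if $Z>2d$, $q\in\{0,1\}$ if $Z=2d$, and $q=1$ if $Z<2d$.
\end{lemma}

\begin{proof}
Choose $x$ with $x/a\to\infty$ so slowly that $\eta x\to0$ and the law of $(1+h)/x$ tends to $(1-q)\delta_0+q\delta_\infty$. Call a branch stiff if $1+h\le x$, and soft otherwise.

Multiply by $x$ either of the matrices inverted in Eq.~(\ref{cav}), and suppose that $j$ of its branches are stiff. Their contribution has rank $\min(j,d)$, and its nonzero eigenvalues tend to $\infty$ in probability. The rest of the matrix tends to zero. Since the directions are independent of the weights, $h/x$ tends to $0$ if $j\ge d$ and to $\infty$ otherwise. Therefore
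\[
q=Q(q),\qquad Q(s)=\Pr\big(\mathrm{Bin}(Z-1,1-s)\le d-1\big).
\]
If $Z\le d$ this gives $q=1$, so assume $Z>d$.

For the same reason, the sum of $P_{kk}$ over the stiff branches at $o$ tends to $\min(j,d)$. The limit of its mean is
\[
\Sigma=\E\min\big(\mathrm{Bin}(Z,1-q),d\big)=d-Z\int_0^qQ(s)\,ds ,
\]
as one checks by differentiating in $q$. Now use Eq.~(\ref{P}) and the symmetry between $h_k$ and $h_k'$. In the limit, the edges with two soft sides contribute $Zq^2/2$ to $\E\sum_kP_{kk}\le d$, so $\Sigma+Zq^2/2\le d$. The edges with two stiff sides contribute at most $Z(1-q)^2/2$, so $\Sigma\le Z(1-q)^2/2+Zq(1-q)$. These two inequalities read
\begin{equation}
\int_0^q(Q(s)-s)\,ds\ge\max\Big(0,\frac dZ-\frac12\Big).
\label{maxw}
\end{equation}

The integral equals $0$ at $q=0$ and $d/Z-1/2$ at $q=1$. It remains to exclude fixed points in $(0,1)$. One has $Q'(s)\propto s^{Z-d-1}(1-s)^{d-1}$. For $Z=d+1$ the function $Q$ is strictly concave and there is no such point. For $Z\ge d+2$ it is first convex and then concave, with $Q'(0)=Q'(1)=0$. There is then exactly one interior fixed point, and $Q(s)<s$ between $0$ and this point. It violates Eq.~(\ref{maxw}).
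\end{proof}

\begin{lemma}
Let $Z\ge2d$ and $\theta=(Z-d+1)/2$. Suppose that $a(\eta)\ge1$ and that $(1+h)/a$ is tight on $[0,\infty)$ for small $\eta$. Then, uniformly for small $\eta$ and all $x>0$,
\begin{gather*}
\E\sqrt{1+h}\le C\sqrt a,\\
\Pr(\|\cG\|>x)\le C(a/x)^{\theta-1/2},\qquad
\Pr(\|G_{oo}\|>x)\le C(a/x)^{\theta}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $u(x)=\E\min(1,\sqrt{(1+h)/x})$. By Lemma 1 the two probabilities are at most $Cu(x)^{Z-d}$ and $Cu(x)^{Z-d+1}$. Since $h\le\|\cG\|$ and $Z-d\ge2$, for almost all $x\ge2$
\[
2xu'(x)=-u(x)+\Pr(1+h>x)\le-u(x)+C_1u(x)^2 .
\]
Hence $(1/u(x)-C_1)/\sqrt x$ is nondecreasing for $x\ge2$. By tightness there is a constant $C_2\ge2$ with $1/u(C_2a)\ge2C_1$. It follows that $u(x)\le C\sqrt{a/x}$ for all $x$. This proves the tail bounds, and $x\to\infty$ gives the bound on the mean.
\end{proof}

\subsection{The hyperstatic case}

Let $Z>2d$, so that $\theta\ge2$. The field $h$ increases as $\eta\downarrow0$, and by Lemma 2 its limit $\bar h$ is almost surely finite. Thus Lemma 3 applies with $a=1$. In particular the moments of $h$ of order less than $3/2$ are bounded. All constants in this subsection are independent of $\eta\in(0,1]$.

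We will show that the large eigenvalues of $G$ come from its diagonal blocks. The first step is a decay estimate. Let $\psi$ be the resolvent of a branch applied to the vector $n$ placed at its root, and put
\[
Y_r=w\sum_{i\text{ at depth }r}|\psi_i|^2 .
\]
The family $(h,Y_0,Y_1,\dots)$ is independent of $n$, again by rotation invariance.

\begin{lemma}
There are $p>\theta$ and $\delta>0$ such that $\E\,Y_r^{p/2}\le Ce^{-\delta r}$ for all $r\ge0$.
\end{lemma}

\begin{proof}
At the root $\psi=\cG n$. On the $k$-th sub-branch $\psi=w_k\ip{n_k}{\cG n}\psi^{(k)}$. Hence
\[
Y_r=\sum_{k=1}^{Z-1}\pi_kY^{(k)}_{r-1},\qquad \pi_k=ww_k\ip{n_k}{\cG n}^2,\qquad \sum_k\pi_k\le wh\le1 .
\]
Restore the removed edge, give it the label $Z$, and let $h'$ be the field of the branch beyond it. With $o$ the root, $G_{oo}n=\cG n/(1+w'h)$, so that
\[
P_{Zk}^2=\pi_k\,\frac{(1+h)(1+h')}{(1+h+h')^2}.
\]
For $1\le s<\theta$ define
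\[
S_r=\E\Big[Y_r^s\,\frac{(1+h)(1+h')}{(1+h+h')^2}\Big].
\]
We use in turn Jensen's inequality, the symmetry among the $Z$ edges at $o$, and $\sum_{l\ne1}P_{l1}^2\le P_{11}(1-P_{11})$ together with Eq.~(\ref{P}):
\begin{align*}
S_r&\le\sum_{k\ne Z}\E\big[P_{Zk}^2(Y^{(k)}_{r-1})^s\big]
=\E\Big[(Y^{(1)}_{r-1})^s\sum_{l\ne1}P_{l1}^2\Big]\\
&\le\E\Big[Y_{r-1}^s\frac{(1+h)h'}{(1+h+h')^2}\Big]
=S_{r-1}-\E\Big[Y_{r-1}^s\frac{1+h}{(1+h+h')^2}\Big].
\end{align*}
Since $1+h\le1+h+h'\le(1+h)(1+h')$, and $h'$ is independent of $(h,Y_r)$,
\[
\E[w^2]\;\E[wY_r^s]\le\E\Big[Y_r^s\frac{1+h}{(1+h+h')^2}\Big]\le S_r\le\E[1+h]\;\E[wY_r^s].
\]
Therefore $S_r\le(1-\E[w^2]/\E[1+h])\,S_{r-1}$, and $\E[wY_r^s]\le Ce^{-\delta r}\,\E[wY_0^s]$.

Next, $Y_0\le\|\cG\|$. If $v$ is a top unit eigenvector of $\cG$, then $h\ge\|\cG\|\ip nv^2$, so the average of $w$ over $n$ is at most $C\|\cG\|^{-1/2}$. By Lemma 3,
\[
\E[wY_0^s]\le C\,\E\|\cG\|^{s-1/2}\le C .
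\]
Finally, for $p<2s$ H\"older's inequality gives
\[
\E\,Y_r^{p/2}\le\big(\E[wY_r^s]\big)^{p/(2s)}\big(\E(1+h)^{p/(2s-p)}\big)^{1-p/(2s)}.
\]
Choose $s<\theta<p$ so close to $\theta$ that $p/(2s-p)<3/2$.
\end{proof}

Write $G=\hat G+O$, where $\hat G$ is the block diagonal part, and let $T=G^{1/2}AG^{1/2}$.

\begin{lemma}
For some $p>\theta$ one has $\|O\|_p+\|T\|_p\le C$.
\end{lemma}

\begin{proof}
Let $G^{(r)}$ consist of the blocks $G_{ij}$ with $i,j$ at distance $r\ge1$. If an edge separates $i$ from $j$, the rank-one resolvent formula gives
\begin{equation}
G_{ij}=\frac{\psi_i\,\psi_j'^{\,T}}{1+h+h'},
\label{fact}
\end{equation}
with the fields of the two branches of this edge. Fix an oriented edge $e$ and $1\le\ell\le r$. The pairs $(i,j)$ whose path has $e$ as its $\ell$-th step form a submatrix of $G^{(r)}$ of rank at most one. Its Hilbert-Schmidt norm is at most
\[
\rho(e,\ell)=(Y_{\ell-1}Y'_{r-\ell})^{1/2}.
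\]

Given $y>0$, call $(e,\ell)$ bad if $\rho(e,\ell)>y$. Split $G^{(r)}=B+B'$, where $B$ contains the paths with a bad step. Group these paths by their first bad step. Given that step, the absence of an earlier one is a condition on $i$ alone, so each group still has rank at most one. Thus $B$ factors covariantly through the $\ell^2$ space of the bad pairs. The trace of its range projection is therefore at most their mean number per vertex, $Z\sum_\ell\Pr(\rho(e,\ell)>y)$.

To bound $B'$, root the tree at any vertex. A path makes $b$ steps towards the root, reaching a vertex $m$, and then $r-b$ steps away from it. For fixed $b$ the vertex $m$ is determined by $i$, and also by $j$. The corresponding part of $B'$ is therefore a direct sum over $m$. In each summand all paths use, at a fixed step, one of the $Z$ edges at $m$, and this step is not bad. The summand thus has norm at most $\sqrt Z\,y$, and $\|B'\|\le(r+1)\sqrt Z\,y$. Hence
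\[
\cN\big((r+1)\sqrt Z\,y;\,|G^{(r)}|\big)\le Z\sum_{\ell=1}^r\Pr(\rho(e,\ell)>y).
\]
Integrate against $py^{p-1}dy$. Since the two branches are independent, Lemma 4 gives $\|G^{(r)}\|_p^p\le Cr^{p+1}e^{-\delta r}$. The series $\sum_{r\ge1} G^{(r)}$ converges to $O$ in $\|\cdot\|_2$, so $\|O\|_p\le C$.

From $G\le\hat G+|O|$ we obtain $G^{1/2}=\hat G^{1/2}V_1+|O|^{1/2}V_2$, with the contractions
\[
V_1=\hat G^{1/2}(\hat G+|O|)^{-1}G^{1/2},\qquad V_2=|O|^{1/2}(\hat G+|O|)^{-1}G^{1/2}.
\]
This splits $T=(G^{1/2})^*AG^{1/2}$ into four terms. By Lemma 3, $\|\hat G^{1/2}\|_s$ is bounded for each $s<2\theta$. By H\"older's inequality, the three terms with a factor $|O|^{1/2}$ next to $A$ are then bounded in a norm of index larger than $\theta$.

The fourth term involves $\hat G^{1/2}A\hat G^{1/2}$. This is a nearest neighbour operator whose block on an edge has norm at most $(\|\cG\|\,\|\cG'\|)^{1/2}$. By independence and Lemma 3, this quantity has bounded moments of all orders $s<2\theta-1$. Splitting off the blocks of norm larger than $y$ and integrating as above, we find that $\|\hat G^{1/2}A\hat G^{1/2}\|_s$ is bounded for these $s$. Since $2\theta-1>\theta$, the lemma follows after decreasing $p$.
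\end{proof}

We now count the large eigenvalues of a diagonal block in the limit $\eta\to0$. Let $w_k=1/(1+\bar h_k)$ and $M=\sum_{k=1}^Zw_kn_kn_k^T$, and let $F(\lambda)$ be the mean number of eigenvalues of $M$ below $\lambda$. We claim that $F(\lambda)\sim dK\lambda^\theta$ for $\lambda\downarrow0$, with
\begin{equation}
K=\frac{|S^{d-1}|}{2d}\Big(\frac{|S^{d-2}|}{|S^{d-1}|}\Big)^{Z}\frac{\pi^\theta}{\Gamma(\theta+1)}\;
\E\Big[(\det M')^{1/2}\prod_{k=1}^Zw_k^{-1/2}\Big].
\label{K}
\end{equation}
Here $M'=\sum_{k=1}^Zw_km_km_k^T$, the $m_k$ are independent and uniform on $S^{d-2}$, and $|S^0|=2$.

First fix the weights and take $\lambda<\min_kw_k/4$. For a unit vector $v$ write $n_k=y_kv+\sqrt{1-y_k^2}\,m_k$ with $m_k\perp v$. On the region $\ip v{Mv}=\sum_kw_ky_k^2<\lambda$ we can use $\zeta_k=\sqrt{w_k}\,y_k\sqrt{1-y_k^2}$ as coordinates; let $g(\zeta)$ be their density.

The component of $Mv$ orthogonal to $v$ is $\sum_k\sqrt{w_k}\,\zeta_km_k$. It is linear in $\zeta$, with normal Jacobian $(\det M')^{1/2}$ and a kernel of dimension $Z-d+1=2\theta$. At a zero, its derivative with respect to $v$ is $M_\perp-\ip v{Mv}$, where $M_\perp$ is the compression of $M$ to $v^\perp$. By the coarea (Kac-Rice) formula, the mean number of eigenvectors $\pm v$ with eigenvalue below $\lambda$ is
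\[
\frac{|S^{d-1}|}2\,\E_m\Big[(\det M')^{-1/2}\int\big|\det(M_\perp-\ip v{Mv})\big|\,g(\zeta)\,d\zeta\Big].
\]
The integral is over the part of the kernel on which $\ip v{Mv}<\lambda$.

For $\lambda\to0$ this domain is asymptotically a ball of radius $\sqrt\lambda$. The determinant in the integral tends to $\det M'$, and $g$ tends to $(|S^{d-2}|/|S^{d-1}|)^Z\prod_kw_k^{-1/2}$. Dominated convergence applies because $\E_m(\det M')^{-1/2}<\infty$. To see this, write the $m_k$ as normalized Gaussian vectors and use Cauchy-Schwarz: the Gaussian determinant is a product of independent $\chi^2$ variables, each with at least $Z-d+2\ge5$ degrees of freedom.

We may then average over the weights by dominated convergence, using Lemma 1 and $\E\,w^{-1/2}<\infty$. This proves the claim, with $0<K<\infty$.

\begin{proof}[Proof of (i)]
From Eq.~(\ref{model}),
\[
G^{1/2}\Big(L_c+\Big(1-\frac cd\Big)\eta-\lambda\Big)G^{1/2}
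=1-\frac cd-(\lambda-ct)\hat G-\Big[(\lambda-ct)O+\frac cd\,T\Big].
\]
By Lemma 5 the term in square brackets has $p$-norm at most $C\epsilon$. Fix a small $\delta>0$. For small $c$, the quantity $d\,\nu_c((-\infty,\lambda-(1-c/d)\eta))$ therefore lies between the two values
\[
\cN\big(1\pm\delta;(\lambda-ct)\hat G\big)\mp C_\delta\,\epsilon^p .
\]
Let $\eta\to0$, so that $G_{oo}^{-1}\to M$. We obtain
\[
F\Big(\frac{(\lambda-ct)_+}{1+2\delta}\Big)-C_\delta\epsilon^p\le d\,\nu_c((-\infty,\lambda))\le F\Big(\frac{(\lambda-ct)_+}{1-2\delta}\Big)+C_\delta\epsilon^p .
\]
Since $p>\theta$ and $\delta$ is arbitrary, Eq.~(\ref{hyper}) holds for the open half line. By monotonicity in $\lambda$ it holds also for the closed one.
\end{proof}

\subsection{The isostatic case}

For $Z=2d$ the sum rule becomes
\begin{equation}
\eta\,\E\tr G_{oo}=d\,\E\frac1{1+h+h'} .
\label{sumiso}
\end{equation}
We first show that it fixes the scale of the cavity fields.

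\begin{lemma}
For $\eta\to0$ the variable $\sqrt\eta\,h$ is tight on $(0,\infty)$, and $\sqrt\eta\,\|\cG\|$ is tight on $[0,\infty)$. The variables $\sqrt\eta\tr G_{oo}$ and $w/\sqrt\eta$ are uniformly integrable.
\end{lemma}

\begin{proof}
Let $a$ be a median of $1+h$. With probability at least $2^{-Z}$ all the weights at $o$ are at most $1/a$, so
\begin{equation}
\E\tr G_{oo}\ge\frac{2^{-Z}d}{\eta+Z/a}.
\label{low}
\end{equation}
Suppose that $\eta a$ stays away from zero along a sequence $\eta\to0$. Then so does the left side of Eq.~(\ref{sumiso}). On the other hand $a\to\infty$, so Lemma 2 at scale $1$ gives $h\to\infty$ in probability, and the right side tends to zero. This contradiction shows that $\eta a\to0$.

A limit law of $(1+h)/a$ has mass at most $1/2$ at infinity, hence none by Lemma 2. Thus Lemma 3 applies. Since $\theta=(d+1)/2>1$, the variable $\tr G_{oo}/a$ is uniformly integrable. The right side of Eq.~(\ref{sumiso}) is at least $d/(8a)$, so $\eta a^2\ge1/C$.

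Suppose that a limit law of $(1+h)/a$ has mass $q_0>0$ at zero; necessarily $q_0\le1/2$. Take a scale $a'\ge1$ with $a'/a\to0$ sufficiently slowly. The limiting mass at infinity of $(1+h)/a'$ is then $1-q_0$, contradicting Lemma 2. Hence $V(x)=\Pr(aw>x)$ tends to zero for $x\to\infty$, uniformly for small $\eta$.

To improve this, use
\[
w\le\frac1h=\min\{\ip v{\cG^{-1}v}:\ \ip nv=1\}.
\]
Let $\eta a\le1$, $x\ge4$ and $aw>x$. The choice $v=n$ shows that $aw_k>x/(2Z)$ for some $k$. Now choose $v$ proportional to the projection of $n$ on $n_k^\perp$. This shows that either $1-\ip n{n_k}^2<x^{-1/2}$, or $aw_l>\sqrt x/(2Z)$ for some $l\ne k$. By independence,
\[
V(x)\le C\,V\Big(\frac x{2Z}\Big)\Big[x^{-1/4}+V\Big(\frac{\sqrt x}{2Z}\Big)\Big].
\]
For $x$ larger than a constant we get $V(x)\le(2Z)^{-3}V(x/(2Z))$. Iterating, $V(x)\le Cx^{-3}$.

Thus $aw$ is uniformly integrable, and the right side of Eq.~(\ref{sumiso}) is at most $C/a$. With Eq.~(\ref{low}) this gives $\eta a^2\le C$. So $a$ is comparable to $\eta^{-1/2}$, and all the statements follow.
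\end{proof}

By Eqs.~(\ref{cav}) and (\ref{sumiso}), every limit in law $H$ of $\sqrt\eta\,h$ satisfies
\begin{gather}
H\overset{\rm law}=\Big\langle n,\Big(\sum_{k=1}^{2d-1}\frac{n_kn_k^T}{H_k}\Big)^{-1}n\Big\rangle,
\label{rde}\\
\frac1d\,\E\tr\Big(\sum_{k=1}^{2d}\frac{n_kn_k^T}{H_k}\Big)^{-1}=\E\frac1{H+H'}\equiv\gamma\in(0,\infty).
\label{norm}
\end{gather}
Here $H'$ and the $H_k$ are independent copies of $H$.

\begin{lemma}
Any two solutions of Eq.~(\ref{rde}) with values in $(0,\infty)$ are equal in law up to a constant factor.
\end{lemma}

\begin{proof}
For any variable $U$ in $(0,\infty)$, let $\mathcal TU$ denote the right side of Eq.~(\ref{rde}) evaluated on independent copies $U_k$, and let $U'$ be a further copy. Apply the identities (\ref{P}) with $\eta=0$ and weights $1/U_k$. They give the conservation law
\begin{equation}
\E\frac{\mathcal TU}{\mathcal TU+U'}=\frac dZ=\frac12=\E\frac U{U+U'} .
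\label{cons}
\end{equation}

The couplings of two solutions form a convex, weakly compact set. Applying the recursion to both components, with the same directions, maps this set continuously to itself. By the Schauder-Tychonoff theorem there is an invariant coupling.

Let $(H_k,\tilde H_k)$ be independent inputs with this law, and $(H,\tilde H)$ the output. Fix $s>0$ and put $U_k=\min(H_k,s\tilde H_k)$. By monotonicity and homogeneity,
\[
\mathcal TU\le\min(H,s\tilde H).
\]
The right side has the law of $U$. By Eq.~(\ref{cons}), equality holds almost surely.

On the event $H_1<s\tilde H_1$, $H_2>s\tilde H_2$, the matrix $\sum_kn_kn_k^T/U_k$ dominates the two matrices built from $H_k$ and from $s\tilde H_k$, and differs from both. As $n$ is independent of these matrices, the inequality is almost surely strict on this event. Therefore $\Pr(H<s\tilde H)\Pr(H>s\tilde H)=0$ for every $s$, and $H/\tilde H$ is constant.
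\end{proof}

Eq.~(\ref{norm}) fixes the factor, so the law of $H$ is unique. The constants in the theorem are
\begin{equation}
D_0=\frac{2\gamma}\pi,\qquad t_*=2\Big(1-\frac\beta{d\gamma}\Big),\qquad \beta=\E\frac{HH'}{H+H'} .
\label{const}
\end{equation}
A small stress leaves Eq.~(\ref{rde}) unchanged. It enters only through the sum rule, and this is why it acts as a translation.

\begin{proof}[Proof of (ii)]
It suffices to consider sequences on which $c/\epsilon\to\bar c$ and $\lambda/\epsilon$ converges. Write $L_c=(1-c/d)(L_0+\epsilon b\Delta)$, so that $b\to\bar c/d$. Fix $z>2Z$ and let now
\[
G=(L_0+\epsilon b\Delta+\epsilon z)^{-1}.
\]
Define $\cG$ and $h$ for this operator, using on each branch its own graph Laplacian. On the tree and on each branch the operator lies between $L_0+\eta_-$ and $L_0+\eta_+$, where $\eta_\pm=\epsilon(z\pm2Z|b|)$ are comparable to $\epsilon$. Hence the conclusions of Lemma 6 hold for these fields, with $\epsilon$ in place of $\eta$.

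Consider the block of the resolvent on a root and its children, or on the two ends of an edge. Its norm is $O_P(\epsilon^{-1/2})$, where $O_P$ denotes a bound in probability. Its inverse is a Schur complement, to which the stress on the edges inside this finite set contributes $O(\epsilon)$. Omitting that contribution changes the block by $O_P(1)$. Consequently Eqs.~(\ref{cav}), with $\eta=\epsilon z$, hold up to errors $O_P(1)$.

In the same way, for an edge $e=\{o,j\}$,
\begin{equation}
G_{oj}=\frac{\cG nn^T\cG'}{1+h+h'}+O_P(1),\qquad
h_e\equiv\ip{x_e}{G^ex_e}=h+h'+O_P(1).
\label{edge}
\end{equation}
Here $G^e$ is the resolvent with only the term $x_ex_e^T$ removed.

It follows that every limit of $\sqrt\epsilon\,h$ solves Eq.~(\ref{rde}). By Lemma 7, along a subsequence $\sqrt\epsilon\,h\to sH$ in law for some $s\in(0,\infty)$. To find $s$, note that
\[
\tau(L_0G)=\frac Z2\,\E\ip{x_e}{Gx_e}=d-d\,\E\frac1{1+h_e}.
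\]
The identity $\tau((L_0+\epsilon b\Delta+\epsilon z)G)=d$ then gives
\begin{equation}
\epsilon\big[(z+bZ)\,\E\tr G_{oo}-bZ\,\E\tr G_{oj}\big]=d\,\E\frac1{1+h_e}.
\label{sumstress}
\end{equation}

After division by $\sqrt\epsilon$ all terms are uniformly integrable. Indeed $2|\tr G_{oj}|\le\tr G_{oo}+\tr G_{jj}$, and $h_e$ is at least the unstressed field at $\eta_+$. In the limit of $\sqrt\epsilon\,\E\tr G_{oj}$, the components of $\cG n$ and $\cG'n$ orthogonal to $n$ give no contribution. This is seen by applying to one branch the orthogonal map which fixes $n$ and equals $-1$ on $n^\perp$. Thus $\sqrt\epsilon\,\E\tr G_{oj}\to s\beta$, and Eq.~(\ref{sumstress}) becomes
\[
s\big[(z+2\bar c)\,d\gamma-2\bar c\beta\big]=\frac{d\gamma}s,
\qquad\text{that is}\qquad s=(z+\bar ct_*)^{-1/2}.
\]
This value does not depend on the subsequence, so
\[
\frac{\sqrt\epsilon}d\,\tau(G)\to\frac\gamma{\sqrt{z+\bar ct_*}}
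=\int_{\bar ct_*}^\infty\frac{\gamma\,dx}{\pi\sqrt{x-\bar ct_*}\,(x+z)}\qquad(z>2Z).
\]

The left side is the Stieltjes transform of $\epsilon^{-1/2}$ times the spectral distribution of $L_0/\epsilon+b\Delta$. The supports of these measures are uniformly bounded below. The transform of any vague limit equals the right side minus a nonnegative constant, and $z\to\infty$ shows that this constant is zero. By uniqueness of the Stieltjes transform, the distribution functions converge to $D_0(x-\bar ct_*)_+^{1/2}$. The convergence is locally uniform, since they are monotone and the limit is continuous. This is Eq.~(\ref{iso}).

Finally $\beta>0$ gives $t_*<2$, and $d\,t_*=\lim\tau(\Delta G)/\tau(G)\ge Z-2\sqrt{Z-1}$.
\end{proof}

For stretched springs, Eq.~(\ref{iso}) gives the leading behaviour $D_0(\omega^2-t_*R^2)_+^{1/2}$ of the integrated DOS. It has the same form as the expression $\frac{\sqrt2}\pi\sqrt{\omega^2-2R^2}$ found in \cite{pern} for $d=\infty$, with the threshold at a strictly lower frequency.

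\subsection{The hypostatic case}

\begin{proof}[Proof of (iii)]
We return to $G=(L_0+\eta)^{-1}$. Let $\Pi$ be the projection on $\ker L_0$, which is the strong limit of $\eta G$. By Lemma 2, $h\to\infty$ in probability, so Eq.~(\ref{sum}) gives $\tau(\Pi)=d-Z/2$.

One has $L_c/c=(1/c-1/d)L_0+\Delta/d$. For nonreal $z$ and $c\to0$, the operator $((1/c-1/d)L_0-z)^{-1}$ tends strongly to $-\Pi/z$. For $|\mathrm{Im}\,z|>2t$ the Neumann series in $\Delta/d$ converges uniformly in $c$. Therefore
\[
(L_c/c-z)^{-1}\to(\Pi\Delta\Pi/d-z)^{-1}\Pi
\]
strongly. This proves the vague convergence, $\mu$ being the normalized spectral distribution of $\Pi\Delta\Pi/d$ on the range of $\Pi$. The bound on its support follows from $\|A\|=2\sqrt{Z-1}$.

For $\eta\to0$ the variable $\eta h\in[0,1]$ converges to a limit $\hat h$. Since $\cG\ge G_{oo}$, with $o$ the root of the branch, $\E\hat h\ge\tau(\Pi)/d>0$. From Eq.~(\ref{fact}) and the reflection argument of the previous subsection,
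\[
\tau(A\Pi)=Z\lim_{\eta\to0}\E\frac{\eta\,hh'}{1+h+h'}>0 .
\]
Hence the mean of $\mu$ is smaller than $t$.

If $\mu$ were a point mass, we would have $\Pi A\Pi=\alpha\Pi$ almost surely, with a constant $\alpha>0$. On the event that all the $\hat h_k$ at $o$ are positive, Eq.~(\ref{cav}) gives
\[
\Pi_{oo}=\Big(1+\sum_{k=1}^Zn_kn_k^T/\hat h_k\Big)^{-1}.
\]
Fix a unit vector $v$ and put $\phi=\delta_o\otimes v$. The $n_k$ are independent of the $\hat h_k$, and can all be arbitrarily close to $v^\perp$. So for every $\delta>0$ one has $|\Pi\phi-\phi|\le\delta$ with positive probability. Since $\ip\phi{A\phi}=0$, this implies $\alpha(1-\delta^2)\le2Z\delta$, which is false for small $\delta$.
\end{proof}

\section{Conclusion}

We obtained the leading behaviour of the spectral distribution of the stressed block Laplacian on random regular graphs, for small eigenvalue and small stress, in every dimension $d\ge2$.

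Above the isostatic point the lowest modes are governed by single spheres whose contacts are almost contained in a hyperplane, and stress moves their eigenvalues by $ct$. The stability region of infinite dimension is then replaced by a fraction of unstable modes of order $R^{Z-d+1}$. At the isostatic point the cavity fields diverge on the single scale $\eta^{-1/2}$. The correlation between neighbouring displacements, measured by $\beta$, reduces the translation to $ct_*$. Below the isostatic point the stress lifts the degeneracy of the zero modes at first order.

The results concern the integrated DOS; we have not proven the existence of a pointwise density. The error terms are not claimed to be uniform in $d$. Graphs with fluctuating degree, which are used in \cite{benet,pern} to approach the isostatic point continuously, are not covered. For them the function $Q$ in Lemma 2 changes, and its interior fixed points would have to be examined again.

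\end{document}
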